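# Antenna Threshold for the Phase Transition of AMP-Based Joint Active User Detection and Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many antennas remove the phase transition of approximate message passing (AMP) in joint active user detection (AUD) and channel estimation (CE). We study the large-system state evolution of Bayesian AMP with Rayleigh fading and Gaussian pilots. A phase transition is a jump of its error as a function of the pilot length. For isotropic channels with activity probability $\rho$, we give an explicit number of antennas that excludes a transition for all powers and path losses. The smallest such number is $(2/\pi+o(1))\log^2(1/\rho)$ as $\rho\to0$. For a correlated channel whose stable rank is much larger than $\log(1/\rho)$, the same threshold applies to an effective antenna number computed from the covariance spectrum. Under regularity conditions we also obtain criteria for user groups with noncommuting covariances. For small $\rho$, there are systems in which adding antennas creates a transition, and others in which raising the power removes one.

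## I. Introduction

In grant-free access, a base station (BS) must identify a few active devices and estimate their channels from non-orthogonal pilots. AMP is a standard receiver for this task [2], and a matrix state evolution describes its large-system performance [4]. This recursion can have several fixed points. A small reduction of the pilot length can then cause an abrupt loss of performance.

Antennas are known to weaken the effect. Kim et al. [7] studied AMP as the number of measurement vectors tends to infinity, and Liu and Yu [3] proved uniqueness of the fixed point of the limiting recursion. Zhu, Baron and Krzakala [5] computed replica phase diagrams for finitely many vectors. In a real-valued model, Hannak et al. [6] saw the transition vanish numerically and speculated that this is typical. They also asked what happens as the noise tends to zero, and whether unequal signal-to-noise ratios (SNRs) can be summarized by an effective number of measurement vectors.

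The closest work is that of Jiang, Wang and Poor [1], who derived a replica free entropy for user groups with different channel covariances. They showed that its isotropic limit for infinitely many antennas has a single maximum. In their numerical examples, the transition is favored by few antennas, high power and spatial correlation.

These results give no finite number of antennas that suffices at every SNR, and they do not say how that number depends on the traffic or on the covariances. To our knowledge, the size of this threshold has not been studied. Put

$$L=\log\frac{1-\rho}{\rho},\qquad M_\rho=\frac2\pi L^2 .$$

Our contributions are as follows.

- First, we analyze the grouped model of [1] as $\rho\to0$, under conditions (A1)–(A3) below. An explicit Gram matrix gives one sufficient condition for a transition and another for its absence. We also bound the jump of the missed detection probability from below.

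- Second, for isotropic channels we prove an explicit antenna bound for every $\rho$, uniform in the powers and path losses. Its leading term $M_\rho$ is optimal as $\rho\to0$. For antenna numbers of order $M_\rho$, we also determine the effect of finite SNR and of unequal received powers.

- Third, for one correlated group, or for groups in orthogonal subspaces, we identify the effective antenna number that must be compared with $M_\rho$. This requires stable rank much larger than $L$. The effective number never exceeds the rank, and it equals the rank when the nonzero eigenvalues lie within a factor of four.

The scale $L^2$ has a heuristic explanation. With $M$ antennas and a small per-antenna signal-to-interference-plus-noise ratio $s$, the log-likelihood ratio of an active user has mean about $Ms^2/2$ and variance $Ms^2$. Detection therefore sets in at $Ms^2\approx2L$, over a relative range of $s$ of order $L^{-1/2}$. Detected users are only partly cancelled, so the interference falls by a fraction of order $s$. The feedback gain is thus of order $s\sqrt L\asymp L/\sqrt M$.

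The proofs use the derivative formula for the minimum mean square error (MMSE) matrix of Payaró and Palomar [8]. Derivative tests for uniqueness of a scalar fixed point are standard, see e.g. [9]. Sharp steps of the scalar MMSE under sparse priors are studied in [10].

## II. System Model

### A. Massive Random Access Scenario

We use the model of [1]. A BS with $M$ antennas serves $G$ groups of $K$ users and receives

$$Y=FX+Z. \tag{1}$$

The $T\times GK$ pilot matrix $F$ has i.i.d. $\mathcal{CN}(0,1/T)$ entries, and $Z$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries with $\sigma^2>0$. The rows of $X$ are independent. A row in group $g$ is zero with probability $1-\rho$ and is $\mathcal{CN}(0,C_g)$ otherwise, where $C_g\neq0$ includes the transmit power. Restricting to the range of $\bar C=\sum_gC_g$, we assume $\bar C\succ0$.

We let $K\to\infty$ with $T/K\to\alpha$ and all other parameters fixed. Any limit $\rho\to0$ is taken afterwards. Throughout,

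$$a=\alpha/\rho,\qquad \theta=a\sigma^2 ,$$

and $\|\cdot\|$ is the operator norm.

### B. State Evolution and Phase Transition

Let $\mathcal E_g(\Sigma)$ be the MMSE matrix for a row of group $g$ observed in $\mathcal{CN}(0,\Sigma)$ noise. The state evolution is

$$\Sigma_{t+1}=\mathcal T_\alpha(\Sigma_t):=\sigma^2I+\frac1\alpha\sum_g\mathcal E_g(\Sigma_t),\qquad \Sigma_0=\sigma^2I+\frac{\bar C}{a}. \tag{2}$$

At each fixed iteration, the empirical error matrix of Bayesian AMP in group $g$ converges almost surely to $\mathcal E_g(\Sigma_t)$ [4, Theorem 1 and Corollary 1].

The map $\mathcal T_\alpha$ is monotone in the semidefinite order, and $\mathcal E_g\preceq\rho C_g$. Hence $\Sigma_t$ decreases to the largest fixed point $\Sigma_{\rm AMP}(\alpha)$, which is nonincreasing in $\alpha$. The system $(\rho,C_1,\dots,C_G,\sigma^2)$ has a **phase transition** if $\Sigma_{\rm AMP}$ is discontinuous on $(0,\infty)$. Equivalently, the total mean square error of AMP jumps at some $\alpha$.

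*Remark:* The fixed points of (2) are the stationary points of the free entropy in [1]. Without a transition there is only one (Lemma 2), so AMP attains the replica prediction for the MMSE. None of our proofs uses the replica method.

## III. Stability Analysis of Joint AUD and CE

### A. Loop Gain of the State Evolution

Fix $\Sigma\succ0$ and a group, and omit the group index. Let $S=\Sigma^{-1/2}C\Sigma^{-1/2}$ have eigenvalues $s_1\ge\dots\ge s_M\ge0$. Put

$$w(x)=\frac{x}{1+x},\qquad h(x)=\frac{x^2}{1+x},\qquad W=w(S),$$

and write $w_i=w(s_i)$ and $h_i=h(s_i)$. Let $\xi_1,\dots,\xi_M,\xi',\xi''$ be independent unit exponential variables. The log-likelihood ratio of an active user is distributed as

$$\ell=\sum_m\big(s_m\xi_m-\log(1+s_m)\big),\qquad D=\mathbb E\,\ell,\qquad V=\operatorname{Var}\ell=\operatorname{tr}S^2. \tag{3}$$

The posterior activity probability is $b(\ell-L)$, where $b(x)=1/(1+e^{-x})$. The maximum a posteriori detector has missed detection probability $P_M=\Pr(\ell<L)$.

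Both $b'=b(1-b)$ and $k:=2b(1-b)^2$ are probability densities on $\mathbb R$. Define

$$b_i=\mathbb E\,b'(\ell-L+s_i\xi'),\qquad k_{ij}=\mathbb E\,k(\ell-L+s_i\xi'+s_j\xi''), \tag{4}$$

$$f_S(x)=x-h(x)\,\mathbb E\,b(\ell-L+x\xi'). \tag{5}$$

**Lemma 1.** (a) We have $\Sigma^{-1/2}\mathcal E(\Sigma)\Sigma^{-1/2}=\rho f_S(S)$. The function $f_S$ is increasing, and $w(x)\le f_S(x)\le x$.

(b) For Hermitian $H$, let $\rho\mathcal L(H)$ be the derivative at $t=0$ of $\Sigma^{-1/2}\mathcal E\big(\Sigma+t\Sigma^{1/2}H\Sigma^{1/2}\big)\Sigma^{-1/2}$. The map $\mathcal L$ is self-adjoint and preserves the positive semidefinite cone. The form $Q(H)=\operatorname{tr}H\mathcal L(H)$ is nonnegative, and in an eigenbasis of $S$,

$$Q(H)=\sum_{i,j}w_iw_j|H_{ij}|^2\big(\mathbb E\,b(\ell-L)+2s_ib_i+s_is_jk_{ij}\big)+\sum_{i,j}h_ih_jH_{ii}H_{jj}k_{ij}. \tag{6}$$

*Proof:* See Appendix A.

A fixed point of (2) therefore satisfies

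$$aI=\theta\Sigma^{-1}+\sum_gf_{S_g}(S_g). \tag{7}$$

The spectral radius of the Jacobian of $\mathcal T_\alpha$, which we call the *loop gain*, is

$$\Lambda=\max_{H\succeq0,\ H\ne0}\ \frac{\sum_gQ_g(H)}{a\operatorname{tr}H^2}. \tag{8}$$

The restriction to $H\succeq0$ is allowed because cone preservation gives $Q_g(H)\le Q_g(|H|)$.

**Lemma 2.** (a) There is no phase transition if and only if (2) has exactly one fixed point for every $\alpha$.

(b) This holds if $\Lambda<1$ at every fixed point for every $\alpha$.

(c) The function $\Sigma_{\rm AMP}$ is left-continuous, and $\Lambda\le1$ at $\Sigma_{\rm AMP}(\alpha)$ for every $\alpha$.

*Proof:* See Appendix B.

### B. Prediction of the Phase Transition

The following quantities can be computed without solving (2):

$$U_g(\theta)=(\theta I+\bar C)^{-1/2}C_g(\theta I+\bar C)^{-1/2},\qquad \hat S_g=aU_g(\theta),\qquad \hat V_g=\operatorname{tr}\hat S_g^2. \tag{9}$$

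We let $\rho\to0$ with $G$ and a constant $c$ fixed, while $M$, $C_g$ and $\sigma^2$ may depend on $\rho$. We assume:

- **(A1)** $R:=\inf_{\theta>0}\min_g\operatorname{tr}U_g^2/\|U_g\|^2$ satisfies $R/L\to\infty$.
- **(A2)** $\operatorname{tr}U_g^2\le c\operatorname{tr}U_j^2$ for all $g,j,\theta$.
- **(A3)** Either $G=1$, or $\max_g\|C_g\|/\sigma^2\le\rho^{-c}$.

For example, suppose all nonzero eigenvalues of the $C_g$ lie in a fixed compact subset of $(0,\infty)$. The nonzero eigenvalues of $U_g$ are then of order $1/(1+\theta)$. So (A1) and (A2) hold if the ranks are comparable and much larger than $L$. The covariances need not commute.

Fix $\varepsilon\in(0,1)$. Call group $g$ *critical* at $\alpha$ if $|\hat V_g-2L|\le\varepsilon L$. Let $B(\alpha)$ be the Gram matrix indexed by the critical groups,

$$B_{gj}=\frac{\operatorname{tr}\hat S_g^2\hat S_j^2}{a\sqrt{4\pi L}}, \tag{10}$$

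with $\|B\|=0$ if no group is critical. Its diagonal entries are

$$B_{gg}=\Big(\frac{\hat V_g}{2L}\Big)^{3/2}\Big(\frac{M_\rho}{m_g(\theta)}\Big)^{1/2},\qquad m_g(\theta)=\frac{(\operatorname{tr}U_g^2)^3}{(\operatorname{tr}U_g^4)^2}. \tag{11}$$

**Theorem 1.** Under (A1)–(A3), the following hold for all sufficiently small $\rho$.

(a) If $\|B(\alpha)\|\le1-\varepsilon$ for every $\alpha$, there is no phase transition.

(b) Fix $\kappa>1$. Suppose that some group has $\operatorname{tr}C_g^2>(2+\varepsilon)L\sigma^4$ and satisfies $B_{gg}\ge\kappa$ whenever it is critical. Then there is a phase transition. Moreover, for each fixed $z\in(0,\sqrt{2\log\kappa})$, the probability $P_M$ of this group jumps at some $\alpha$ from at least $\Phi(z)-o(1)$ to at most $\Phi(-z)+o(1)$. Here $\Phi$ is the standard normal distribution function.

*Proof:* See Appendix C.

## IV. Isotropic Channel

In this section $C_g=\beta_gI$ with $\beta_g>0$.

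### A. Antenna Threshold

Let $M^*(\rho)$ be the least integer such that no isotropic system with $M\ge M^*(\rho)$ has a phase transition, whatever $G$, the $\beta_g$ and $\sigma^2$ are. Write $L_+=\max(L,0)$.

**Theorem 2.** (a) For every $\rho\in(0,1)$, no isotropic system has a phase transition if

$$M\ge\max\Big\{64,\ \frac2\pi\big(L_++1.2\sqrt{L_+}+6\big)^2\Big\}. \tag{12}$$

(b) For every $\eta\in(0,1)$ there is $\rho_0>0$ with the following property. If $\rho<\rho_0$ and $M\le(1-\eta)M_\rho$, then every system with equal gains $\beta_g$ has a phase transition for all sufficiently small $\sigma^2$.

Consequently,

$$M^*(\rho)=\Big(\frac2\pi+o(1)\Big)\log^2\frac1\rho\qquad(\rho\to0).$$

*Proof:* See Appendix D.

Part (a) replaces the limit $M\to\infty$ in [1, Proposition 1] by a finite bound that is uniform in the SNR. For instance, 64 antennas suffice for all $\rho\ge0.1$, and 165 suffice for $\rho=10^{-3}$. The lower-order constants are not optimized. In its example with $\rho=0.1$, [1] finds no transition with eight antennas.

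### B. Dependence on the Received Powers

**Proposition 1.** Let $\rho\to0$ and $M/M_\rho\to x^2$, where $0<x<\infty$. The following hold for all sufficiently small $\rho$.

(a) Let $G=1$ and $\beta_1/\sigma^2=y\sqrt{\pi/L}$ with $y>0$ fixed. There is a phase transition if $yx(1-x)>1$, and none if $yx(1-x)<1$.

(b) Let $\sigma^2$ and $\beta_1>\dots>\beta_G$ be fixed. There is a phase transition if $x<\beta_1/\sum_g\beta_g$, and none if $x>\beta_1/\sum_g\beta_g$.

*Proof:* See Appendix E.

In (a), no value of $x$ gives a transition when $y<4$. When $y>4$, the transition occurs between the two values $x=(1\pm\sqrt{1-4/y})/2$. Adding antennas at fixed power thus first creates a transition and then removes it.

In (b), the threshold is $M_\rho$ times the square of the strongest group's share of the received power. Distinct received powers therefore lower the antenna requirement.

## V. Spatially Correlated Channel

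As in [1, Section V], suppose now that the groups occupy mutually orthogonal subspaces. Each $\mathcal E_g$ is supported on the range of $C_g$, so every fixed point is block diagonal and (2) splits into $G$ separate recursions. The system has a transition exactly when one of these does. It therefore suffices to treat one covariance $C$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$.

### A. Effective Number of Antennas

Define

$$M_{\rm eff}(C)=\inf_{\theta>0}\frac{\big(\sum_{i}u_i^2\big)^3}{\big(\sum_{i}u_i^4\big)^2},\qquad u_i=\frac{\lambda_i}{\lambda_i+\theta}. \tag{13}$$

**Theorem 3.** Fix $\eta\in(0,1)$ and let $\rho\to0$. Suppose the stable rank $\operatorname{tr}C^2/\|C\|^2$, divided by $L$, tends to infinity. Then, for all sufficiently small $\rho$:

(a) If $M_{\rm eff}(C)\ge(1+\eta)M_\rho$, there is no phase transition at any $\sigma^2$.

(b) If $M_{\rm eff}(C)\le(1-\eta)M_\rho$, there is a phase transition at some $\sigma^2$.

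*Proof:* See Appendix F.

**Proposition 2.** (a) Every $C$ satisfies $\operatorname{tr}C^2/\|C\|^2\le M_{\rm eff}(C)\le r$. If $\lambda_1\le4\lambda_r$, then $M_{\rm eff}(C)=r$.

(b) Let $\rho<\rho_0$ be as in Theorem 2(b). Every $C$ of rank $r\le(1-\eta)M_\rho$ gives a phase transition for all sufficiently small $\sigma^2$, with no assumption on its spectrum.

*Proof:* See Appendix G.

### B. Discussion

These results quantify the observation of [1] that correlation favors a transition. To first order as $\rho\to0$, correlation never lowers the threshold for excluding a transition at all SNRs. An eigenvalue spread of at most 6 dB does not raise it either. For the purpose of deciding whether a transition exists in the sparse limit, (13) is an effective number of the kind sought in [6].

A large eigenvalue spread can reverse the role of power. Let $C$ have eigenvalue $1$ with multiplicity $\lceil M_\rho/2\rceil$ and eigenvalue $\zeta$ with multiplicity $\lceil M_\rho\rceil$. At $\theta=\sqrt\zeta$, the ratio in (13) is less than $0.6M_\rho$ if $\zeta$ is a small enough constant. Appendix F then gives a transition at some $\sigma^2\asymp\sqrt L$.

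If instead $\sigma^2=o(\sqrt L)$, criticality gives $\sum_i(\theta u_i)^2=O(L\sigma^4)=o(M_\rho)$, which forces $\theta\to0$. The ratio is then $(3/2+o(1))M_\rho$, and Theorem 1(a) excludes a transition. In this example, raising the transmit power removes the transition.

## VI. Conclusion

For isotropic channels, $(2/\pi+o(1))\log^2(1/\rho)$ antennas are necessary and sufficient to exclude a transition of the AMP state evolution for all powers, as $\rho\to0$. For correlated channels with stable rank much larger than $\log(1/\rho)$, the same threshold applies to $M_{\rm eff}$.

Two cases remain open. 1) If several non-orthogonal groups are critical at the same pilot length, $\|B\|$ can exceed $\max_gB_{gg}$ by a factor of at most $G$, and Theorem 1 leaves a corresponding gap. 2) Theorem 3 does not cover spectra dominated by a few strong eigenvalues.

## Appendix

### A. Proof of Lemma 1

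After whitening, a user is observed as $y=x+z$ with $z\sim\mathcal{CN}(0,I)$. Given $y$, the signal is $\mathcal{CN}(\mu,W)$ with probability $b=b(\ell-L)$ and is zero otherwise, where $\mu=Wy$. Let $\mathbb E_1$ denote expectation given activity. Then $\mathbb E[b\,g(y)]=\rho\,\mathbb E_1g(y)$ for every integrable $g$.

Under $\mathbb E_1$, in an eigenbasis of $S$, we have $|\mu_i|^2=h_i\xi_i$ with independent uniform phases. Size biasing of the exponential law gives

$$\mathbb E[\xi_ig(\ell)]=\mathbb E\,g(\ell+s_i\xi'),\qquad \mathbb E[\xi_i\xi_jg(\ell)]=(1+\delta_{ij})\,\mathbb E\,g(\ell+s_i\xi'+s_j\xi''). \tag{14}$$

(a) The whitened MMSE matrix is $\rho S-\mathbb E[b^2\mu\mu^H]=\rho\big(S-\mathbb E_1[b\,\mu\mu^H]\big)$. By (14) this equals $\rho f_S(S)$. The upper bound on $f_S$ is clear from (5). The lower bound and monotonicity follow from

$$f_S(x)=w(x)\Big(1+\int_0^\infty\mathbb E[1-b(\ell-L+v)]\,e^{-v/x}\,dv\Big).$$

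(b) For a real signal in Gaussian noise with precision matrix $J$, [8, Theorem 2] states that $d\mathcal E=-\mathbb E[\Omega\,(dJ)\,\Omega]$, where $\Omega$ is the posterior covariance. Apply this to the real and imaginary parts. It gives

$$\rho\mathcal L(H)=\mathbb E[\Omega H\Omega+P\bar HP^H],$$

where $\Omega=bW+b(1-b)\mu\mu^H$ is the complex posterior covariance and $P=b(1-b)\mu\mu^T$ is the pseudo-covariance. This map is self-adjoint and preserves the cone. Expanding,

$$Q(H)=\mathbb E_1\big[b\operatorname{tr}(WH)^2+2b'\,\mu^HHWH\mu+k\,(\mu^HH\mu)^2\big]\ge0,$$

with $b,b',k$ evaluated at $\ell-L$. Averaging over the phases and using (14) yields (6). ∎

### B. Proof of Lemma 2

Lemma 1(a) gives $\mathcal E_g\succeq\rho C_g/(1+\|S_g\|)$, so $\sum_g\mathcal E_g\succ0$. All fixed points lie between $\sigma^2I$ and $\Sigma_0$. A limit of fixed points is a fixed point for the limiting parameters. In particular, wherever the fixed point is unique, it depends continuously on $(\alpha,\sigma^2)$.

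(a) One direction has just been shown. For the other, assume $\Sigma_{\rm AMP}$ is continuous, and let $\Sigma'$ be a fixed point at $\alpha_0$. Consider

$$\mathcal A=\{\alpha>\alpha_0:\Sigma_{\rm AMP}(\alpha)\preceq\Sigma'\}.$$

This set is closed in $(\alpha_0,\infty)$. It contains all large $\alpha$, because $\Sigma'\succ\sigma^2I$. It is also open, since $\alpha\in\mathcal A$ implies

$$\Sigma_{\rm AMP}(\alpha)\preceq\mathcal T_\alpha(\Sigma')\prec\mathcal T_{\alpha_0}(\Sigma')=\Sigma'.$$

Thus $\mathcal A=(\alpha_0,\infty)$. By continuity $\Sigma_{\rm AMP}(\alpha_0)\preceq\Sigma'$, and maximality forces equality.

(b) By the implicit function theorem and compactness, the number of fixed points is finite and locally constant in $\alpha$. For large $\alpha$, the map $\mathcal T_\alpha$ is a contraction on $\{\sigma^2I\preceq\Sigma\preceq\sigma^2I+\rho\bar C\}$. The number is therefore one.

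(c) As $\alpha'\uparrow\alpha$, the matrix $\Sigma_{\rm AMP}(\alpha')$ decreases to a fixed point that dominates $\Sigma_{\rm AMP}(\alpha)$. The two are therefore equal.

Put $\Delta=\Sigma_{\rm AMP}(\alpha')-\Sigma_{\rm AMP}(\alpha)\succeq0$. Let $\bar{\mathcal J}$ be the average Jacobian of $\mathcal T_\alpha$ on the segment joining these points. Subtracting the fixed-point equations gives $\Delta\succ\bar{\mathcal J}(\Delta)\succeq0$. Since $\bar{\mathcal J}$ preserves the cone, $0\preceq\bar{\mathcal J}^n(\Delta)\preceq\Delta$ for all $n$. Every Hermitian matrix lies between two multiples of $\Delta$, so the spectral radius of $\bar{\mathcal J}$ is at most one. Now let $\alpha'\uparrow\alpha$. ∎

### C. Proof of Theorem 1

For each group, let $\phi^+$ be the largest of the numbers $b_i$ and $k_{ij}$, and let $\phi^-=\min_{i,j}k_{ij}$.

*Step 1: bounds on $\phi^\pm$.* For $0\le\tau<1$, put

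$$\psi_\tau(x)=\log(1+\tau x)-\tau\log(1+x)=\tau(1-\tau)x^2\int_0^1\frac{t\,dt}{(1+\tau xt)(1+xt)}. \tag{15}$$

For $\tau>0$, $\psi_\tau$ is increasing and $\psi_\tau(x)/x^2$ is decreasing. Both $b'$ and $k$ are bounded by $\min(1,2e^{-|x|})$, and the shifts in (4) are nonnegative. Taking exponential moments of $\ell$, for fixed $\tau\in(0,1)$, gives

$$\phi^+\le2\exp\Big(\tau L-\sum_m\psi_\tau(s_m)\Big), \tag{16}$$

$$\phi^+\le3\exp\Big(-\tau L+(1+o(1))\,\tau(1+\tau)\frac V2\Big)\qquad\text{if }s_1\to0. \tag{17}$$

Next suppose $n:=V/s_1^2\to\infty$. Then $(\ell-D)/\sqrt V$ is asymptotically standard normal by Lyapunov's theorem. By concavity of the logarithm, the modulus of its characteristic function satisfies

$$\prod_m(1+s_m^2t^2/V)^{-1/2}\le(1+t^2/n)^{-n/2}\le(1+t^2/2)^{-1}\qquad(n\ge2).$$

Fourier inversion and dominated convergence show that its density converges uniformly to the normal density. The numbers in (4) are averages of the density of $\ell$, so

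$$\phi^+\le\frac{1+o(1)}{\sqrt{2\pi V}}. \tag{18}$$

If also $V\to\infty$, the averaging takes place within distance $o(\sqrt V)$ of $L$ with probability tending to one, uniformly in $i,j$. Hence

$$\phi^-\ge\frac{e^{-z^2/2}-o(1)}{\sqrt{2\pi V}}\qquad\text{if }|D-L|\le(z+o(1))\sqrt V. \tag{19}$$

*Step 2: bounds on $Q$.* Let $H\succeq0$. We have $\sum_{i,j}w_iw_j|H_{ij}|^2\le w_1\operatorname{tr}WH^2$ and $w_1(2s_1+s_1^2)\le2s_1^2$. So (6) gives

$$\phi^-\big(\operatorname{tr}h(S)H\big)^2\le Q(H)\le(w_1+2\phi^+s_1^2)\operatorname{tr}WH^2+\phi^+\big(\operatorname{tr}h(S)H\big)^2. \tag{20}$$

Since $h_i^2\le s_i^2w_i$, the Cauchy–Schwarz inequality gives the first bound below. The second holds at any fixed point, by (7) and $f_S\ge w$:

$$\big(\operatorname{tr}h(S)H\big)^2\le V\operatorname{tr}WH^2,\qquad \sum_g\operatorname{tr}W_gH^2\le a\operatorname{tr}H^2. \tag{21}$$

Thus $\Lambda$ is at most the largest value of $w_1+3\phi^+V$ over the groups. In particular,

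$$\Lambda<1\quad\text{if}\quad3\phi^+V(1+s_1)<1\ \text{ for every group}. \tag{22}$$

*Step 3: location of the fixed points.* Note that $\hat S_g=\Sigma_0^{-1/2}C_g\Sigma_0^{-1/2}$. A fixed point satisfies $\Sigma\preceq\Sigma_0$, so the ordered eigenvalues of $S_g$ dominate those of $\hat S_g$.

Put $\delta=\max_g\|\hat S_g\|$ and $s^*=\max_g\|S_g\|$. The bound $\mathcal E_g\succeq\rho C_g/(1+s^*)$ gives $\Sigma\succeq\Sigma_0/(1+s^*)$. Hence $s^*\le\delta(1+s^*)$, and for $\delta<1$,

$$(1-\delta)\Sigma_0\preceq\Sigma\preceq\Sigma_0.$$

Take the polar decomposition of $\Sigma^{-1/2}\Sigma_0^{1/2}$. After one common unitary change of basis, $S_g=A\hat S_gA$ with $I\preceq A^2\preceq I/(1-\delta)$. Also $0\preceq\hat S_g(A^2-I)\hat S_g\preceq\frac{\delta}{1-\delta}\hat S_g^2$. Therefore, if $\delta\to0$, every fixed point satisfies

$$s^*\to0,\qquad V_g\sim2D_g\sim\hat V_g,\qquad\|h(S_g)-\hat S_g^2\|_F=o\big(\|\hat S_g^2\|_F\big). \tag{23}$$

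To prove (a), it suffices by Lemma 2(b) to show that $\Lambda<1$ eventually along any sequence of fixed points with $\rho\to0$. Passing to a subsequence, either $\delta\to0$ or $\delta\ge\delta_0>0$.

*Step 4: the case $\delta\to0$.* Choose $\tau>0$ small in terms of $\varepsilon$. If $\hat V_g>(2+\varepsilon)L$, then (15), (16) and (23) give $\phi^+\le2e^{-c'V}$ for a constant $c'>0$. If $\hat V_g<(2-\varepsilon)L$, then (17) gives $\phi^+\le3e^{-c'L}$. So $\phi^+V\to0$ for every noncritical group.

For a critical group, (18) gives $\phi^+\le(1+o(1))/\sqrt{2\pi(2-\varepsilon)L}$. By (23), the Gram matrix of the critical $h(S_g)$ has norm $(1+o(1))\,a\sqrt{4\pi L}\,\|B\|$. Substituting in (20) and (21),

$$\Lambda\le o(1)+\frac{(1+o(1))\|B\|}{\sqrt{1-\varepsilon/2}}\le\frac{1-\varepsilon}{\sqrt{1-\varepsilon/2}}+o(1)<1.$$

*Step 5: the case $\delta\ge\delta_0$.* By (A1) and (A2), every group has $\hat V_g\ge R\delta_0^2/c$. Fix a group, and put $\psi=\psi_{1/2}$ and $\Psi=\sum_m\psi(s_m)$. The monotonicity properties of $\psi$ give

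$$\Psi\ge\hat V_g\,\frac{\psi(\|\hat S_g\|)}{\|\hat S_g\|^2}\ge\psi(1)\min(\hat V_g,R).$$

Hence $\Psi/L\to\infty$. By (15), $\psi(x)\ge x^2/(8(1+x)^2)$, so $V\le8\Psi(1+s_1)^2$. Then (16) yields

$$\phi^+V(1+s_1)\le16\,\Psi(1+s_1)^3e^{L/2-\Psi}.$$

By (22), it remains to show that $\log(1+s_1)=o(\Psi)$. Under the second alternative in (A3), this follows from $s_1\le\|C_g\|/\sigma^2\le\rho^{-c}$.

If $G=1$, then (7) gives $\theta\Sigma^{-1}=aI-f_S(S)$. So $C$ has eigenvalues $\lambda_m=\theta s_m/(a-f_S(s_m))$. Since $f_S$ is increasing, $\lambda_1$ is the largest and $s_m/s_1\ge\lambda_m/\lambda_1$. Letting $\theta\to\infty$ in (A1) shows that $\sum_m(\lambda_m/\lambda_1)^2\ge R$. Therefore

$$\Psi\ge R\,\psi(s_1)\ge R\big(\tfrac12\log(1+s_1)-\log2\big),$$

which gives the claim and proves (a).

*Step 6: proof of (b).* When $g$ is critical, (A1) and (A2) give $\delta^2\le3cL/R\to0$, so (23) applies. We claim that, for small $\rho$,

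$$g\text{ critical and }B_{gg}\ge\kappa\quad\Longrightarrow\quad|D_g-L|>z\sqrt{2L}\ \text{ at }\Sigma_{\rm AMP}. \tag{24}$$

Otherwise $V_g\sim2L$ along a sequence. Taking $H=h(S_g)$ in (8), and using (19), (20) and (23), we get

$$\Lambda\ge\frac{\phi^-\operatorname{tr}h(S_g)^2}{a}\ge(1-o(1))\,\kappa\,e^{-z^2/2}>1.$$

This contradicts Lemma 2(c).

As $\alpha$ grows, $\hat V_g$ increases continuously from $0$ to $\operatorname{tr}C_g^2/\sigma^4$. So $g$ is critical on a compact interval. On this interval $D_g$ is nondecreasing and left-continuous, and it goes from $(1-\varepsilon/2+o(1))L$ to $(1+\varepsilon/2+o(1))L$. By (24), it jumps over $[L-z\sqrt{2L},\,L+z\sqrt{2L}]$ at one value of $\alpha$. Finally, $P_M=\Phi\big((L-D_g)/\sqrt{V_g}\big)+o(1)$ and $V_g\sim2D_g$, which gives the stated jump. ∎

### D. Proof of Theorem 2

Let $\gamma_n$ be a sum of $n$ independent unit exponential variables. For $S=sI$, write

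$$f(s)=f_{sI}(s)=s-h(s)\,\mathbb E\,b\big(s\gamma_{M+1}-M\log(1+s)-L\big).$$

Lemma 1(b) with $H=I$, and with $w=w(s)$, gives

$$sf'(s)=f(s)-\frac{Q(I)}M=f(s)-w^2\big(\mathbb E\,b(\ell-L)+2sb_1+(M+1)s^2k_{11}\big). \tag{25}$$

*(a)* At a given fixed point, (7) shows that every eigenvalue $x$ of $\Sigma^{-1}$ solves $a=\theta x+\sum_gf_{S_g}(\beta_gx)$. The right side is strictly increasing in $x$. Hence $\Sigma=I/x$, and $a=\theta x+\sum_gf(\beta_gx)$. By Lemma 2(a), it suffices to prove $f'>0$. By (25) and $f\ge w$, this follows from

$$2s^2b_1+(M+1)s^3k_{11}<1. \tag{26}$$

Let $0\le\tau<1$. Stirling's bound gives $x^ne^{-x}/n!\le(2\pi n)^{-1/2}$ for $x\ge0$. So, for $n\ge M$, the density of $s\gamma_{n+1}$ at $v$ is at most

$$\frac{e^{\tau v}(1+\tau s)^{-M}}{s\sqrt{2\pi M}}.$$

The substitution $u=b(x)$ gives

$$\int k(x)e^{\tau x}dx=(1-\tau)\int b'(x)e^{\tau x}dx=\Gamma(1+\tau)\Gamma(2-\tau)\le1.$$

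Put $\nu=\sqrt{\pi M/2}$. The left side of (26) is then at most $N_\tau(s)/(2\nu)$, where

$$N_\tau(s)=\Big((M+1)s^2+\frac{2s}{1-\tau}\Big)e^{\tau L-M\psi_\tau(s)}.$$

By (12), $\nu\ge10$ and $\nu\ge L_++1.2\sqrt{L_+}+6$. Choose $\tau=3/\nu\le0.3$, and define $s_0$ by $Ms_0^2=2(\nu-1)$. Then $s_0^2=\pi(\nu-1)/\nu^2$, so $s_0\le0.532$. We need three inequalities.

First, $s_0^2+2s_0/(1-\tau)<1.81$, so

$$(M+1)s_0^2+\frac{2s_0}{1-\tau}<2\nu. \tag{27}$$

Second, Jensen's inequality in (15), with weight $2t\,dt$, gives

$$\frac{M\psi_\tau(s_0)}{\tau}\ge\frac{(\nu-1)(1-\tau)}{(1+2\tau s_0/3)(1+2s_0/3)}\ge\frac{\nu-6}{1+1.2/\sqrt\nu}\ge L_+. \tag{28}$$

Here we used $(1-\tau)/(1+2\tau s_0/3)\ge1-4.1/\nu$ and $2s_0/3\le1.2/\sqrt\nu$, and then $L_+/\sqrt\nu\le\sqrt{L_+}$.

Third, $s\psi_\tau'(s)$ is increasing. So for $s\ge s_0$,

$$Ms\psi_\tau'(s)\ge\frac{6(1-1/\nu)(1-3/\nu)}{(1+\tau s_0)(1+s_0)}\ge\frac{3.78}{1.16\cdot1.532}>2. \tag{29}$$

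For $s\le s_0$, (27) gives $N_0(s)<2\nu$. By (27) and (28), $N_\tau(s_0)<2\nu$. By (29), $N_\tau$ decreases on $[s_0,\infty)$. This proves (26) for every $s$.

*(b)* We first show that, for small $\rho$, $f$ fails to be nondecreasing. It suffices to treat sequences $\rho\to0$ along which $M$ is constant or $M\to\infty$.

If $M$ is constant, then $f(tL)/L\to t\Pr(\gamma_{M+1}<1/t)$ for each $t>0$. This limit is positive and tends to zero as $t\to\infty$, which proves the claim.

If $M\to\infty$, choose $s$ with $D=M(s-\log(1+s))=L$. Then $V=Ms^2\ge2L$, so (19) applies with $z=0$. Using (25) and $f\le s$,

$$f'(s)\le1-(1-o(1))\,w^2\sqrt{M/(2\pi)}.$$

Along a subsequence with $s$ bounded away from zero, the right side tends to $-\infty$. Along one with $s\to0$, we have $Mw^2\sim2L$. The right side is then $1-(1-o(1))\sqrt{M_\rho/M}<0$.

Now take $s<s'$ with $f(s)>f(s')$. Suppose all groups share one covariance $C\succ0$, not necessarily isotropic. Choose $a$ with $Gf(s')<a<Gf(s)$. By Lemma 1(a),

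$$\mathcal T_\alpha(C/s)=\sigma^2I+\frac{Gf(s)}{a}\,\frac Cs\succeq\frac Cs .$$

Likewise $\mathcal T_\alpha(C/s')\preceq C/s'$ for all sufficiently small $\sigma^2$. Monotone iteration from these two points gives a fixed point above $C/s$ and another below $C/s'$. They are distinct, so Lemma 2(a) gives a transition. ∎

### E. Proof of Proposition 1

Conditions (A1)–(A3) hold, with $R=M$. We have $U_g=u_gI$ with $u_g=\beta_g/(\theta+\sum_j\beta_j)$, and $m_g=M/u_g^2$. For a critical group and small $\rho$, (9) and (11) give

$$au_g=(1+O(\varepsilon))\frac{\sqrt{\pi/L}}{x},\qquad B_{gg}=(1+O(\varepsilon))\frac{u_g}{x}.$$

(a) Here $u_1=1-au_1\sigma^2/\beta_1$. Thus $B_{11}=x^{-1}(1-1/(xy))+O(\varepsilon)$, and the main term exceeds one exactly when $yx(1-x)>1$. In that case $xy>1$, so $\operatorname{tr}C_1^2/\sigma^4\sim2Lx^2y^2$ exceeds $(2+\varepsilon)L$ for small $\varepsilon$. Apply Theorem 1 with $\varepsilon$ small.

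(b) Since $\hat V_g$ is proportional to $\beta_g^2$, at most one group is critical at a time when $\varepsilon$ is small. Criticality gives $au_g\to0$. Hence $a\to0$, $\theta\to0$ and $u_g\to\beta_g/\sum_j\beta_j$. Also $\operatorname{tr}C_g^2/\sigma^4\asymp L^2$, so Theorem 1 applies. ∎

### F. Proof of Theorem 3

Since $u_i/u_1\ge\lambda_i/\lambda_1$, (A1) holds. Conditions (A2) and (A3) are automatic for $G=1$.

(a) By (11), $B_{11}\le(1+\varepsilon/2)^{3/2}(1+\eta)^{-1/2}\le1-\varepsilon$ for small $\varepsilon$. Theorem 1(a) applies to every choice of $\sigma^2$ as a function of $\rho$. Its conclusion is therefore uniform in $\sigma^2$.

(b) Choose $\theta$ with $m_1(\theta)\le(1-\eta/2)M_\rho$. Keep $\theta$ fixed and vary $a$, with $\sigma^2=\theta/a$, so that $\hat V_1=a^2\sum_iu_i^2$ runs from $(2-\varepsilon)L$ to $(2+\varepsilon)L$. For small $\varepsilon$, (11) gives $B_{11}\ge\kappa$ on this path, for a constant $\kappa>1$.

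Suppose no noise level on the path had a transition. The fixed point would then be unique at every point of the path, and so continuous along it. By (23), $D_1$ would take the value $L$ somewhere on the path. This contradicts (24). ∎

### G. Proof of Proposition 2

(a) Letting $\theta\to0$ in (13) gives $M_{\rm eff}\le r$. Since $\sum_iu_i^4\le u_1^2\sum_iu_i^2$ and $u_1\le1$, the ratio in (13) is at least $\sum_i(u_i/u_1)^2\ge\operatorname{tr}C^2/\|C\|^2$.

Now let $\lambda_1\le4\lambda_r$. Put $p=u_1^2$, $q=u_r^2$ and $v=r^{-1}\sum_iu_i^2$. Averaging $(p-u_i^2)(u_i^2-q)\ge0$ gives $r^{-1}\sum_iu_i^4\le(p+q)v-pq$. It therefore suffices to prove

$$\chi(v):=\frac{(p+q)v-pq}{v^{3/2}}\le1\qquad(q\le v\le p).$$

The function $\chi$ increases up to $v_0=3pq/(p+q)$ and then decreases. If $q\ge p/2$, then $v_0\ge p$ and $\chi(v)\le\chi(p)=\sqrt p\le1$.

Otherwise $t=u_r/u_1<1/\sqrt2$. Since $u_i/(1-u_i)=\lambda_i/\theta$, the eigenvalue bound gives $3tu_1\le4t-1$. Hence $u_1/t\le(4t-1)/(3t^2)\le4/3$, and

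$$\chi(v)\le\chi(v_0)=\frac{2u_1(1+t^2)^{3/2}}{\sqrt{27}\,t}\le\frac{2\sqrt2}{3}<1.$$

(b) Restrict to the range of $C$, so that $M=r$. The proof of Theorem 2(b) was given for an arbitrary $C\succ0$, and it applies unchanged. ∎
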